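# The Exact Cost of Undoing a Mean Shift in PCA

Claude

*Autonomous unpublished manuscript*

## Abstract

A mean shift barely moves a principal component, yet the move can never be fully undone. Li, Li and Yao (2026) recover the principal components of a clean data matrix from a mean-shift mixture by adding a knockoff mean and keeping the eigenvectors whose eigenvalues stay put. We determine how far the accuracy of this recovery can be improved, in the Gaussian model with one covariance spike and one shifted cluster. Every estimator has squared angular error of order at least $1/n$. We compute three exact constants: for eigenvector selection, for the best method built on knockoff means, and for the best estimator of any kind. They are strictly ordered. At parameters used by Li, Li and Yao they are $12$, about $10.57$, and less than $0.64$. The first diverges as the two spikes approach each other, while the other two stay bounded. The optimum is attained by a one-step correction that replaces the principal component with fresh noise before looking for the cluster.

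## 1 Introduction

When dimension and sample size are comparable, a population principal component of bounded strength cannot be estimated consistently. A robust method can still aim to return what PCA would have returned on uncontaminated data. Li, Li and Yao (2026) show that this is possible when part of the sample is shifted in a random direction. A clean eigenvector then solves the contaminated eigenvalue equation up to a residual $O_P(n^{-1/2})$. Their algorithm, MS-PCA, uses an artificial shift to decide which contaminated eigenvectors to keep.

This leaves the limits of the approach open. The error of the retained eigenvector comes from a rank-one matrix that is partly visible in the data, so some of it should be removable. We find exactly how much can be removed, and how much of that is within reach of knockoff means.

**Problem Formulation.** All data matrices are divided by $\sqrt n$. Let $N\in\mathbb R^{d\times n}$ have independent $\mathcal N(0,1/n)$ entries, and let $p$ be a unit vector. The clean and observed matrices are
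$$X=(I+\ell pp^\top)^{1/2}N,\qquad \tilde X=X+\theta xy^\top,\qquad t:=\theta^2 .$$
Here $x$ is the shift direction and $y$ is a unit vector of scores. In a two-component mixture, $y=\gamma/\|\gamma\|$, where $\gamma\in\{0,1\}^n$ marks the shifted samples.

The target is the top left singular vector $u$ of $X$. For a unit-vector estimator $\hat u$, possibly randomized, put
$$L_n=n\{1-(\hat u^\top u)^2\},\qquad \underline{\rm Risk}(\hat u)=\lim_{K\to\infty}\liminf_{n\to\infty}\mathbb E[L_n\wedge K].$$
If $\limsup$ gives the same value, we call that value the *risk* of $\hat u$.

*Remark 1.1.* The truncation is the usual one of local asymptotic theory. Lower bounds for it also hold for $\liminf\mathbb EL_n$.

**Contribution.**

- **Exact Lower Bound:** We find the smallest possible risk. It depends on the law of the labels only through the minimum mean squared error for estimating them.
- **Limit of Knockoff Means:** We find the smallest risk of any method that adds knockoff means and inspects the resulting covariance matrices. It is strictly larger than the optimum.
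- **Optimal Correction:** A one-step correction attains both bounds. It strictly improves on MS-PCA, even when the shift is too weak to create an outlying eigenvalue. The improvement factor is unbounded as $\ell\to t$.

**Paper Organization.** Section 2 describes the estimator and Section 3 states the results. Section 4 evaluates the constants, and Section 5 lists what remains open. The main proofs are in the appendices.

### 1.1 Related Work

**Mean-Shift PCA.** The closest work is Li, Li and Yao (2026), from which we take the model, the target and the idea of injecting a rank-one perturbation. It contains no lower bound. We know of no earlier sharp constant for recovering a clean sample eigenvector. Minimax results under mean-shift contamination, such as Diakonikolas et al. (2025, 2026), concern a population mean.

**Spiked Random Matrices.** Benaych-Georges and Nadakuditi (2012) give the limits of outlying singular values and vectors. Bloemendal et al. (2016) and Bao, Ding and Wang (2021) study their fluctuations. Our constant for eigenvector selection is a routine calculation of this kind. The bounds over all estimators require the posterior distribution instead.

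**Bayes-Optimal Rank-One Estimation.** Miolane (2017) proved the replica formula for estimating a rectangular rank-one signal, and Fletcher and Rangan (2018) analyzed approximate message passing (AMP) for it. These results concern errors of order one. We use them as inputs to a problem whose error is of order $1/n$.

**Ideas Used in the Proofs.** The two-copy argument for Gaussian projections appears in Diaconis and Freedman (1984), and with nonzero overlap in Wee and Tatikonda (2023). Laplace approximation of spiked likelihoods follows Onatski, Moreira and Hallin (2013) and Dharmawansa, Johnstone and Onatski (2014). The quantity $\mathcal I$ below and Lemma A.1 have the form predicted by TAP and expectation-consistent approximations (Opper and Winther, 2005).

## 2 Methodology

**Correct the Eigenvector via a Knockoff Component.** The contaminated eigenvector differs from $u$ by a vector of length $O_P(n^{-1/2})$. The predictable part of this vector turns out to be one unknown scalar times one computable direction. To estimate the scalar, we compare the principal scores with an estimate of the labels. Labels fitted to the same data would be biased toward those scores at exactly the scale that matters. We therefore delete the principal component and put noise in its place before fitting.

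**Notation 1 (Constants).** Let $c_n=d/n\to c$ and $g(s)=(1+s)(1+c/s)$. Put $\lambda=g(\ell)$, $\sigma=\sqrt\lambda$, $\delta=1-t/\ell$, and
$$A=1+\frac{t\lambda}{c(1+\ell)^2},\qquad B=\sigma\Big(1+\frac{c+t}{c(1+\ell)}\Big),\qquad V=\lambda+\frac{(c+t)^2}{ct}.$$
Direct substitution gives $AV-B^2=c\delta^2/t$. The following are functions of $q\in(0,1)$:
$$q_x=\frac{tq}{c+tq},\qquad \kappa=t(1-q)(1-q_x)=t-(c+t)q_x,\qquad \mathcal I=\frac q{1-q}-tq_x .$$

**Notation 2 (Reference Model).** Let $\Pi_n$ be the law of $y$. The *reference model* has no covariance spike and one fewer row:
$$Y=N+\theta xy^\top\in\mathbb R^{(d-1)\times n},\qquad x\sim\mathcal N(0,I_{d-1}/d).$$
With $\chi=t/(c_n+t)$, its posterior is
$$\mathbb P(dy\mid Y)\propto e^{n\chi\|Yy\|^2/2}\,\Pi_n(dy),\qquad x=\frac{\theta Yy}{c_n+t}+x^\circ,\tag{1}$$
where $x^\circ\sim\mathcal N(0,I/(d+nt))$ is independent of $(Y,y)$. The posterior means are $\hat y$ and $\hat x=\theta Y\hat y/(c_n+t)$.

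Let $y'$ be a fresh posterior draw. We say that $\Pi_n$ has *overlap* $q$ if $y^\top y'\to q$ in probability. The minimum mean squared error for $y$ then tends to $1-q$.

> **Algorithm 1: Corrected Mean-Shift PCA**
>
> 1. **Input:** $\tilde X$, the strengths $\ell,t$, and the law $\Pi_n$ with its overlap $q$.
> 2. **PCA:** Find the singular triple $(\tilde\sigma,\tilde u,\tilde v)$ of $\tilde X$ with $\tilde\lambda=\tilde\sigma^2$ nearest to $\lambda$.
> 3. **Replacement:** Draw $z\sim\mathcal N(0,(I-\tilde u\tilde u^\top)/n)$ and set $Y=\tilde X-\tilde\sigma\tilde u\tilde v^\top+z\tilde v^\top$.
> 4. **Label Estimation:** The columns of $Y$ lie in $\tilde u^\perp\cong\mathbb R^{d-1}$. Compute $\hat y,\hat x$ as if $Y$ came from the reference model.
> 5. **Correction:** Output the normalization of $\tilde u-\hat Tr/\sqrt n$, where
> $$r=\theta(\lambda-YY^\top)^{-1}\hat x,\qquad \hat T=\frac{B\delta\,S_1}{\delta^2+A\mathcal I},\qquad S_1=\sqrt n\,\tilde v^\top\big[(1+t+\mathcal I)\hat y-\theta Y^\top\hat x\big].$$

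**Time Complexity.** Outside Step 4, the algorithm needs one PCA and one linear solve. In Step 4 it suffices to approximate $\hat y$ within $o_P(1)$, although the correction itself has size $n^{-1/2}$. AMP does this under the condition in Theorem 3.4. For Theorem 3.6, one more linear solve suffices.

## 3 Theoretical Results

We first treat the two-component mixture, then state the general theorem behind it. The following assumption is in force throughout.

**Assumption 3.1.** The constants $c>0$, $\ell>\sqrt c$ and $t>0$ are fixed, with $t\ne\ell$. The vector $p$ is uniform on the sphere, $x\sim\mathcal N(0,I_d/d)$, and $y\sim\Pi_n$ is a unit vector. The variables $N,p,x,y$ are independent. Estimators may use $\ell$, $t$ and $\Pi_n$.

This Gaussian shift direction is allowed by Assumption 3.1 of Li, Li and Yao.

**Definition 3.2.** With $C_0=t/\{(c+t)(\ell^2-c)\}$, set
$$\mathcal R_0=C_0\left[\frac{c\ell(1+\ell)}{\ell+c}+\frac{tV}{\delta^2}\right],$$
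$$\mathcal R(q)=C_0\left[\frac{c\ell(1+\ell)}{\ell+c}+\frac{tV+c\,\mathcal I+\kappa\ell^2B^2\mathcal I/(\ell-\kappa)^2}{\delta^2+A\mathcal I}\right].\tag{2}$$
By the identities in Notation 1, $\mathcal R(q)=\mathcal R_0-MG$, where
$$M=C_0\Big[\frac t{\delta^2}-\frac{\kappa\ell^2}{(\ell-\kappa)^2}\Big]=\frac{tq_x(\ell^2-\kappa t)}{\delta^2(\ell^2-c)(\ell-\kappa)^2},\qquad G=\frac{B^2\mathcal I}{\delta^2+A\mathcal I}.\tag{3}$$

These formulas are used only when $\mathcal I\ge0$. Since
$$\mathcal I=q\Big\{\frac1{1-q}-\frac{t^2}{c+tq}\Big\},\qquad \kappa=\frac{ct(1-q)}{c+tq},\tag{4}$$
we then have $\kappa\le\min(t,c/t)\le\sqrt c<\ell$, and hence $M>0$.

### 3.1 Two-Component Mean-Shift Mixture

**Assumption 3.3.** For a fixed $\pi\in(0,1)$, the vector $\gamma$ is uniform among binary vectors with $\lfloor\pi n\rfloor$ ones, and $y=\gamma/\|\gamma\|$.

Let $U\sim\pi^{-1/2}\mathrm{Bernoulli}(\pi)$. Write $\mathrm{mmse}(s)$ for the minimum mean squared error for $U$ given $\sqrt sU+\mathcal N(0,1)$. Among the solutions of
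$$q=1-\mathrm{mmse}(tq_x),\tag{5}$$
let $q_*$ maximize
$$\mathcal F(q)=\frac12\Big[tq(1-q_x)-c\log\Big(1+\frac{tq}c\Big)+\int_0^{tq_x}\{1-\mathrm{mmse}(s)\}\,ds\Big].$$
For each $(c,\pi)$, the maximizer is unique for all but countably many $t$ (Fact D.3).

**Theorem 3.4 (Optimal Recovery).** *Under Assumptions 3.1 and 3.3, suppose that $q_*$ is unique. Every estimator satisfies*
$$\underline{\rm Risk}(\hat u)\ge\mathcal R(q_*),$$
*and Algorithm 1 has risk $\mathcal R(q_*)$. If $q_*$ is the smallest solution of (5), this risk is attained in polynomial time.*

Algorithm 1 is equivariant under rotations of the features and permutations of the samples. Thus $\mathcal R(q_*)$ is also the minimax value over $p$ and $\gamma$.

**Definition 3.5.** A *knockoff-mean method* chooses, independently of the data, a subspace $\mathcal V\subset\mathbb R^n$ whose dimension is bounded by a deterministic $o(n)$ sequence. It then sees the data only through matrices $(\tilde X+A')(\tilde X+A')^\top$, where the rows of $A'$ lie in $\mathcal V$. It may choose any number of matrices $A'$ adaptively and process the results in any way.

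This allows $o(n)$ artificial label vectors with arbitrary means. MS-PCA uses one.

**Theorem 3.6 (Limit of Knockoff Means).** *Under Assumptions 3.1 and 3.3, let $q_{\rm kn}\in(0,1)$ be the unique solution of $\mathcal I(q)=\pi/(1-\pi)$. Every knockoff-mean method satisfies*
$$\underline{\rm Risk}(\hat u)\ge\mathcal R(q_{\rm kn}).$$
*A polynomial-time method with a single knockoff mean has this risk.*

**Corollary 3.7.** *In the setting of Theorem 3.4, the smallest risk of a method that outputs an eigenvector of $\tilde X\tilde X^\top$, as MS-PCA does, is $\mathcal R_0$. Moreover,*
$$0<\mathcal R(q_*)<\mathcal R(q_{\rm kn})<\mathcal R_0 .$$
*If $t>\sqrt c$ and $\ell\to t$, then $\mathcal R_0\asymp(\ell-t)^{-2}$, while the other two constants stay bounded.*

*Proof.* By Theorem 3.8 below, $\tilde u$ has risk $\mathcal R_0$. The other eigenvectors are orthogonal to $\tilde u$, so their losses diverge.

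By (4), on the interval where $\mathcal I>0$, the function $\mathcal I$ strictly increases and $\kappa$ decreases. By (3), $\mathcal R$ is strictly decreasing there and smaller than $\mathcal R_0$.

The best linear estimator of $U$ is not optimal, so $\mathrm{mmse}(s)<\{(1-\pi)^{-1}+s\}^{-1}$ for $s>0$. Every solution of (5) therefore has $\mathcal I>\pi/(1-\pi)$ and exceeds $q_{\rm kn}$. Positivity and the last claim follow from (2), because $q_*$ and $q_{\rm kn}$ do not depend on $\ell$. ∎

### 3.2 General Shift Scores

The formula does not require binary or exchangeable scores.

**Theorem 3.8 (The Overlap Determines the Risk).** *Under Assumption 3.1, suppose that $\Pi_n$ has overlap $q\in(0,1)$. Then $\mathcal I\ge0$, and:*

1. *The eigenvector $\tilde u$ has risk $\mathcal R_0$.*
2. *Every estimator has $\underline{\rm Risk}\ge\mathcal R(q)$.*
3. *Algorithm 1 has risk $\mathcal R(q)$. This remains true if $\hat y$ is replaced by any function of $Y$ that is within $o_P(1)$ of $\hat y$ in the reference model.*

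The main step shows that, after the replacement in Step 3, the principal component can be treated as independent of the rest of the data. Let $(\sigma_1,u,v)$ be the top singular triple of $X$. Give $(\tilde u,\tilde v)$ a uniformly random common sign, and choose the sign of $(u,v)$ so that $u^\top\tilde u\ge0$. Define
$$a=\sqrt n\,x^\top u,\qquad b=\sqrt n\,y^\top v,\qquad T=\sigma b+\frac{c+t}{\theta}a .$$

Put $\mathcal D=(\tilde\sigma,\tilde u,\tilde v,Y)$, which determines $\tilde X$. Let $\mathbb P$ be the true law of $(x,y,\mathcal D)$. Define a second law $\mathbb Q$ by taking $x,y,\tilde\sigma$ with their true marginals, $\tilde u,\tilde v$ uniform, and $N$ Gaussian, all independent, and setting
$$Y=(I-\tilde u\tilde u^\top)(N+\theta xy^\top).$$

**Lemma 3.9 (Decoupling).** *In the setting of Theorem 3.8, $\mathbb P$ is contiguous with respect to $\mathbb Q$. Under $\mathbb P$, the conditional law of $T-\hat T$ given $\mathcal D$ converges weakly, in probability, to $\mathcal N(0,V-G)$.*

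## 4 Numerical Example

**One Spike and 5% Contamination.** Li, Li and Yao's experiments include $c=1$, $\ell=2$, $t=4$ and $\pi=0.05$. The table evaluates our formulas there and at a value of $t$ closer to $\ell$. No simulation is involved.

| Smallest risk | $t=4$ | $t=2.2$ |
|---|---|---|
| Eigenvector selection, $\mathcal R_0$ | $12$ | $462$ |
| Knockoff-mean methods, $\mathcal R(q_{\rm kn})$ | $\approx10.57$ | $\approx40.2$ |
| All estimators, $\mathcal R(q_*)$ | in $[0.62,0.64]$ | in $[0.56,0.82]$ |

For the last row, every solution of (5) exceeds $q_{\rm kn}$, which is above $0.75$ and $0.55$ in the two columns. Iterating (5) with the Bhattacharyya bound
$$\mathrm{mmse}(s)\le\tfrac12\sqrt{(1-\pi)/\pi}\;e^{-s/(8\pi)}$$
gives $q\ge0.998$ and $q\ge0.94$. Monotonicity of $\mathcal R$ then gives the intervals.

Also, $-\mathrm{mmse}'$ is the mean squared posterior variance of $U$, so it is at most $\mathrm{mmse}/(4\pi)$. This makes the right side of (5) a contraction on both ranges. The solution is therefore unique, and both optima are attained in polynomial time.

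At $t=4$, knockoff means can remove at most $12\%$ of the risk of eigenvector selection. The optimal estimator removes more than $94\%$.

## 5 Conclusion

The angular error $n^{-1/2}$ in mean-shift PCA is unavoidable, but the constant obtained by selecting an eigenvector can be arbitrarily far from the best one. Knockoff means close only part of this gap. Their optimum is already reached with the sample mean and second-moment matrix, which do not exploit the two-valued nature of the labels.

Our results cover Gaussian noise, one covariance spike and a rank-one shift, and the upper bounds use known parameters. They exclude the exact collision $t=\ell$, although (2) is finite there. Theorem 3.4 also excludes the at most countably many strengths at which $q_*$ is not unique. Several shift directions remain open, as does efficient attainment when $q_*$ is not the smallest solution of (5).

## A Proof of Theorem 3.8 and Lemma 3.9

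Limits of random quantities are in probability. Call a vector *hidden* if its norm is $O_P(1)$ and its inner product with every $O_P(1)$ function of the observed data tends to zero.

### A.1 The Reference Posterior

This subsection concerns the reference model. Write $\langle\cdot\rangle$ for the posterior average over $y'$, and put $\mathsf C=\mathrm{Cov}(y\mid Y)$ and $\hat q=\|\hat y\|^2$.

Given $Y$, the variable $y^\top y'$ has mean $\hat q$ and variance $\|\mathsf C\|_F^2+2\hat y^\top\mathsf C\hat y$. Since $\operatorname{tr}\mathsf C\le1$, having overlap $q$ is equivalent to $\|\mathsf C\|\to0$ together with $\hat q\to q$. The condition $\|\mathsf C\|\to0$ says exactly that $y-\hat y$ is hidden. By (1), $x-\hat x$ is then hidden too.

We repeatedly use the decomposition
$$h=Yy,\qquad Y=Y_0+hy^\top,\qquad YY^\top=Y_0Y_0^\top+hh^\top .\tag{6}$$
Given $y$, the vector $h$ is $\mathcal N(0,\tau I)$ with $\tau=(c_n+t)/d$, and is independent of $Y_0=N(I-yy^\top)$. In particular $\|h\|^2\to c+t$.

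**Lemma A.1.** *Suppose that $\|\mathsf C\|\to0$. For fixed $s<-\max(1,c)$,*
$$\hat x^\top(g(s)-YY^\top)^{-1}\hat x=\frac{q_xs}{(s-t)(s-\kappa)}+o_P(1),\tag{7}$$
*where $q_x$ and $\kappa$ are evaluated at $\hat q$. Moreover, $\|\hat x\|^2=q_x(\hat q)+o_P(1)$.*

*Proof.* Let $R=(g(s)-YY^\top)^{-1}$ and $R_0=(g(s)-Y_0Y_0^\top)^{-1}$. Both are bounded because $g(s)<0$. Put $\hat h=Y\hat y$ and $\Psi=\hat h^\top R\hat h$. By (6) and Fact D.1,
$$h^\top R_0h\to\varrho:=\frac{c+t}{s+c}<0,\qquad h^\top R_0=(1-h^\top R_0h)\,h^\top R .$$
Multiply $\hat h=(y^\top\hat y)h+Y_0\hat y$ by $h^\top R_0$. Since $y-\hat y$ and $h-\hat h$ are hidden,
$$(1-\varrho)\Psi=\varrho\hat q+h^\top f+o_P(1),\qquad f:=R_0Y_0\hat y .\tag{8}$$

Fix $(y,Y_0)$ and view $f$ as a function of $h$. Differentiating (1) gives
$$\tau\nabla f=\frac t{c_n}R_0Y_0\,\mathcal K\,Y^\top,\qquad \mathcal K=\big\langle(y^\top y')(y'-\hat y)y'^\top\big\rangle .$$
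The nuclear norm of $\mathcal K-\hat q\,\mathsf C$ is at most $2\langle|y^\top y'-\hat q|\rangle$, which tends to zero. Thus $\|\mathcal K\|_F$ is bounded and tends to zero. As $\|Y\|$ has bounded moments, Fact D.2 yields
$$h^\top f=\frac{t\hat q}c\operatorname{tr}(Y^\top R_0Y_0\mathsf C)+o_P(1).$$

The matrix $Y^\top R_0Y_0-Y^\top RY$ has bounded rank and norm $O_P(1)$. Since $\|\mathsf C\|\to0$, the trace equals, up to $o_P(1)$,
$$\operatorname{tr}(Y^\top RY\mathsf C)=\mathbb E[h^\top Rh\mid Y]-\Psi=\frac\varrho{1-\varrho}-\Psi+o_P(1).$$
Now (8) is a linear equation for $\Psi$ with coefficient $1-\varrho+t\hat q/c>1$. Solving it and multiplying by $t/(c+t)^2$ gives (7). For the last claim, multiply (7) by $g(s)$ and let $s\to-\infty$. ∎

**Lemma A.2.** *Suppose that the overlap is $q\in(0,1)$. The Gram matrix of $(y-\hat y,\ Y^\top(x-\hat x))$ converges to a positive definite matrix $\Gamma$ with*
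$$\Gamma^{-1}=\begin{pmatrix}1+t+\mathcal I&-\theta\\-\theta&(1-q_x)^{-1}\end{pmatrix}.\tag{9}$$
*Moreover, $\mathcal I\ge0$ and $\|r\|^2\to M$.*

*Proof.* By (7), the spectral measure of $YY^\top$ at $\hat x$ converges weakly to a deterministic measure $\nu$. With probability tending to one, these measures lie in a fixed compact set that avoids a neighborhood of $\lambda$ (Fact D.1). Expanding (7) at infinity gives
$$\|Y^\top\hat x\|^2\to q_x(1+c+t+\kappa).$$
Also $\hat y^\top Y^\top\hat x=(c_n+t)\|\hat x\|^2/\theta\to(t-\kappa)/\theta$.

The Gram matrix of $(y,Y^\top x)$ tends to the matrix $\Gamma_0$ below. Since the residuals are hidden, $\Gamma$ is obtained by subtracting the limiting Gram matrix of $(\hat y,Y^\top\hat x)$:
$$\Gamma_0=\begin{pmatrix}1&\theta\\\theta&1+t\end{pmatrix},\qquad \Gamma=\begin{pmatrix}1-q&\kappa/\theta\\\kappa/\theta&(1-q_x)(1+\kappa)\end{pmatrix}.$$
We have $\det\Gamma=\kappa/t>0$, and inversion gives (9). Since $\Gamma\preceq\Gamma_0$, comparing the first entries of the inverses gives $\mathcal I\ge0$.

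The function $g$ maps $\{|s|>\sqrt c,\ \operatorname{Im}s>0\}$ into the upper half-plane. Continuing through this region shows that
$$\int\frac{\nu(dw)}{g(s)-w}=\frac{q_xs}{(s-t)(s-\kappa)}$$
also holds near $s=\ell$. Differentiate there, using $g'(\ell)=1-c/\ell^2$. This gives $\|r\|^2\to M$, in the second form of (3). ∎

### A.2 Proof of Lemma 3.9

Under either law, define
$$z=Y\tilde v,\qquad W=Y-z\tilde v^\top,\qquad X=\tilde\sigma\tilde u\tilde v^\top+W-\theta xy^\top .$$
A subscript $\perp$ denotes projection onto $\tilde u^\perp$ or $\tilde v^\perp$. Determinants below are taken on $\tilde u^\perp$. Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $XX^\top$, and put
$$\xi=(\alpha,\beta,k)=\sqrt n\,(x^\top\tilde u,\ y^\top\tilde v,\ x^\top z),\qquad W_0=W-\theta x_\perp y_\perp^\top .$$
In bases beginning with $\tilde u$ and $\tilde v$,
$$X=\begin{pmatrix}\tilde\sigma-\theta\alpha\beta/n&-\theta\alpha\,y_\perp^\top/\sqrt n\\-\theta\beta\,x_\perp/\sqrt n&W_0\end{pmatrix}.\tag{10}$$

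**Step 1: Properties shared by the two laws.** We claim that under both $\mathbb P$ and $\mathbb Q$:

- (i) $\tilde\lambda\to\lambda$, $\xi=O_P(1)$, and the spectrum of $WW^\top$ stays away from $\lambda$.
- (ii) $W_0-N$ has bounded rank. In operator norm, $W_0$ is within $o_P(1)$ of a bi-orthogonally invariant matrix that is independent of $(x,y)$ and has norm at most $1+\sqrt c+o_P(1)$.

Under $\mathbb Q$, the matrix $W_0$ is the compression of $N$ to independent random hyperplanes. Both claims follow from Fact D.1.

Under $\mathbb P$, the matrix $X$ has the law of $N+\sqrt\ell\,pw^\top$ with $w\sim\mathcal N(0,I_n/n)$. Fact D.1 and $t\ne\ell$ give $\lambda_1,\tilde\lambda\to\lambda$ and the gap in (i). The vectors $u,v$ are independent, uniform, and independent of $(x,y)$. Hence
$$(a,b)\Rightarrow\mathcal N(0,\operatorname{diag}(1/c,1)),\qquad T\Rightarrow\mathcal N(0,V).\tag{11}$$

Projecting $Xv=\sigma_1u$ and $X^\top u=\sigma_1v$ gives the exact identity
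$$(\lambda_1-WW^\top)u_\perp=-\frac\theta{\sqrt n}(\sigma_1b\,x_\perp+a\,Wy),\tag{12}$$
and a symmetric identity for $v_\perp$. Thus $u-\tilde u$ and $v-\tilde v$ are $O_P(n^{-1/2})$, so $\alpha$ and $\beta$ are tight. The variable $k$ is conditionally centered Gaussian with variance at most $\|x\|^2$. Finally, $W_0=X-\sigma_1uv^\top+o_P(1)$, which gives (ii).

All estimates in Steps 2 and 3 hold under both laws.

**Step 2: Perturbation expansion.** Set $m_1=\sigma/(\ell+c)$ and $m_2=\sigma/(1+\ell)$. Then
$$m_1m_2=1/\ell,\qquad(\sigma-m_2)m_1=(\sigma-cm_1)m_2=1.\tag{13}$$
Let $H_0=\begin{pmatrix}0&W_0\\W_0^\top&0\end{pmatrix}$. By (ii) and Fact D.1, the matrix of the bilinear form $(\sigma-H_0)^{-1}$ on the vectors $(x_\perp,0)$ and $(0,y_\perp)$ tends to $\operatorname{diag}(m_1,m_2)$.

By (10), $X$ is an $O_P(n^{-1/2})$ perturbation of a block diagonal matrix with an isolated top singular value. The usual expansions, to first order for the vectors and second order for the value, give
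$$a=\bar a+o_P(1),\quad b=\bar b+o_P(1),\qquad \bar a:=\alpha-\theta m_1\beta,\quad\bar b:=\beta-\theta m_2\alpha,\tag{14}$$
$$n(\sigma_1-\tilde\sigma)=-\theta\alpha\beta+\tfrac t2(m_1\beta^2+m_2\alpha^2)+o_P(1).\tag{15}$$
The determinant lemma for a rank-two perturbation of $H_0$ gives
$$\frac{\det(\tilde\lambda-WW^\top)}{\det(\tilde\lambda-W_0W_0^\top)}\to1-tm_1m_2=\delta.\tag{16}$$

The compression of $XX^\top$ to $\tilde u^\perp$ is $W_0W_0^\top+t\beta^2x_\perp x_\perp^\top/n$. By Cramer's rule, its characteristic polynomial at $\lambda_1$ equals $(u^\top\tilde u)^2\prod_{i\ge2}(\lambda_1-\lambda_i)$. Taking logarithms and expanding around $\tilde\lambda$, we obtain
$$\sum_{i\ge2}\log(\lambda_1-\lambda_i)=\log\det(\tilde\lambda-W_0W_0^\top)+\frac{c}{\ell+c}\,n(\lambda_1-\tilde\lambda)+o_P(1).\tag{17}$$

**Step 3: The likelihood ratio.** The true density of $X$ is proportional to $e^{-n\|X\|_F^2/2}\,\mathcal H(X)$, where
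$$\mathcal H(X)=\int_{\mathbb S^{d-1}}\exp\Big\{\frac{n\ell}{2(1+\ell)}\|X^\top p\|^2\Big\}\,dp .$$
In the coordinates $\tilde X=\tilde\sigma\tilde u\tilde v^\top+W$, the off-diagonal blocks of $d\tilde X$ are $\tilde\sigma\,d\tilde u-W\,d\tilde v$ and $\tilde\sigma\,d\tilde v-W^\top d\tilde u$. The Jacobian is therefore $\tilde\sigma^{n-d}|\det(\tilde\lambda-WW^\top)|$. By (i), the requirement that $\tilde\lambda$ be nearest to $\lambda$ holds with probability tending to one.

The Gaussian exponents of the two laws are related by
$$\|X\|_F^2+\|z\|^2-\|Y-\theta x_\perp y^\top\|_F^2=\tilde\lambda+\frac{-2\theta\tilde\sigma\alpha\beta+2\theta k\beta+t\alpha^2}n .$$
Write $f_n$ for deterministic functions that may change from line to line. With probability tending to one,
$$\log\frac{d\mathbb P}{d\mathbb Q}=f_n(\tilde\lambda)+\log|\det(\tilde\lambda-WW^\top)|+\log\mathcal H(X)+\theta\tilde\sigma\alpha\beta-\theta k\beta-\frac t2\alpha^2 .$$
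Lemma D.5, (16) and (17) give
$$\log\mathcal H(X)=f_n(\tilde\lambda)-\tfrac12\log|\det(\tilde\lambda-WW^\top)|+(\sigma-m_2-cm_1)\,n(\sigma_1-\tilde\sigma)+o_P(1).$$
Insert (15) and simplify with (13). The result is
$$\frac{d\mathbb P}{d\mathbb Q}=\Lambda\,\omega(\xi)\,(1+o_P(1)),\qquad\Lambda=e^{f_n(\tilde\lambda)}|\det(\tilde\lambda-WW^\top)|^{1/2},\tag{18}$$
$$\log\omega(\xi)=\tfrac12\big[c\alpha^2+\beta^2+(k-\theta\beta)^2\big]-\tfrac12\big[c\bar a^2+\bar b^2+k^2\big].$$
The factor $\Lambda$ depends only on $\mathcal D$.

**Step 4: Contiguity.** Choose $\varsigma\in(1+\sqrt c,\sigma)$ and a compact interval $J\subset(\varsigma^2,\infty)$ with $\lambda$ in its interior. For $s\in J$, put
$$\Phi(s)=\sum_{i\le d}\log\{s-(\sigma_i(N)\wedge\varsigma)^2\}.$$
Both $\Phi(s)$ and $\Phi'(s)$ are $O(\sqrt d)$-Lipschitz functions of $N$ in Frobenius norm. The Gaussian Poincaré inequality bounds their variances uniformly. The Sobolev inequality on $J$ then gives $\sup_J|\Phi-\mathbb E\Phi|=O_P(1)$.

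By (ii) and interlacing, $\log\det(\tilde\lambda-W_0W_0^\top)=\Phi(\tilde\lambda)+O_P(1)$. Together with (16) and (18), this shows that
$$\log(d\mathbb P/d\mathbb Q)=f_n(\tilde\lambda)+O_P(1)$$
under both laws, with the same $f_n$.

Under $\mathbb Q$, Markov's inequality shows that $f_n(\tilde\lambda)$ is bounded above in probability. Since $\tilde\lambda$ has the same law under $\mathbb P$, the ratio $d\mathbb P/d\mathbb Q$ is tight under $\mathbb P$. Contiguity follows from the bound $\mathbb P(E)\le K\,\mathbb Q(E)+\mathbb P(d\mathbb P/d\mathbb Q>K)$.

**Step 5: The posterior of $\xi$.** Under $\mathbb Q$, the posterior of $(x_\perp,y)$ given $\mathcal D$ is the reference posterior. The variable $\alpha\sim\mathcal N(0,1/c_n)$ is independent of $(\mathcal D,x_\perp,y)$. Put $(\hat\beta,\hat k)=\sqrt n\,(\tilde v^\top\hat y,\ \tilde v^\top Y^\top\hat x)$.

Take two conditionally independent copies of the pair of vectors in Lemma A.2. Their conditional covariances vanish in operator norm, so their joint Gram matrix tends to $\Gamma\oplus\Gamma$. The uniform vector $\tilde v$ is independent of all four vectors. Their inner products with $\sqrt n\,\tilde v$ therefore converge in law to $\mathcal N(0,\Gamma\oplus\Gamma)$.

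This identifies the limiting mean and second absolute moment of the conditional characteristic function of $(\beta-\hat\beta,k-\hat k)$ given $\mathcal D$. It follows that this conditional law converges to $\mathcal N(0,\Gamma)$.

Put $S=\Gamma^{-1}(\hat\beta,\hat k)^\top$. By (9), its first entry is the $S_1$ of Algorithm 1. It is tight under $\mathbb Q$, hence under $\mathbb P$. Multiplying the limiting Gaussian density of $\xi$ by $\omega$ and using (9) gives a multiple of
$$\exp\Big\{-\frac12\Big[c\bar a^2+\bar b^2+\mathcal I\beta^2+\frac{k^2}{1-q_x}\Big]+S_1\beta+S_2k\Big\}.\tag{19}$$
The map $(\alpha,\beta)\mapsto(\bar a,\bar b)$ has determinant $\delta\ne0$. Thus (19) normalizes to a Gaussian law $\mathcal N_S$, with a normalizing factor that is positive and continuous in $S$.

Let $\varphi$ be continuous with compact support. Apply Bayes' formula on an event where the error in (18) is uniformly $o(1)$, chosen to have probability tending to one under both laws. Using contiguity, we get under $\mathbb P$
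$$\mathbb E_{\mathbb P}[\varphi(\xi)\mid\mathcal D]=\Lambda'\Big(\int\varphi\,d\mathcal N_S+o_P(1)\Big)+o_P(1),$$
where $\Lambda'$ is a function of $\mathcal D$ that does not depend on $\varphi$. Take $0\le\varphi\le1$ equal to one on a large ball. Tightness of $\xi$ and $S$ forces $\Lambda'\to1$. The posterior of $\xi$ under $\mathbb P$ is therefore asymptotically $\mathcal N_S$.

In (19), the variable $k$ separates from the others. What remains is the law $\mathcal N(0,\operatorname{diag}(1/c,1))$ for $(\bar a,\bar b)$, tilted by $e^{S_1\beta-\mathcal I\beta^2/2}$, where $\beta=(\bar b+\theta m_2\bar a)/\delta$. Put $\bar T=\sigma\bar b+(c+t)\bar a/\theta$. Before tilting,
$$\operatorname{Var}\bar T=V,\qquad\operatorname{Cov}(\bar T,\beta)=B/\delta,\qquad\operatorname{Var}\beta=A/\delta^2 .$$
After tilting, $\bar T$ has mean $\hat T$ and variance $V-G$. By (14), $T=\bar T+o_P(1)$, which proves the lemma. ∎

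### A.3 Proof of Theorem 3.8

Lemma A.2 gives $\mathcal I\ge0$. By contiguity, every convergence in probability proved in the reference model also holds under $\mathbb P$. In particular, $y-\hat y$ and $x^\circ$ are hidden with respect to $\mathcal D$. We adjoin to $\mathcal D$ any independent randomness used by an estimator.

**The error of PCA.** Put $\Delta=\sqrt n(u-\tilde u)$ and $R=(\lambda-YY^\top)^{-1}$. We have $YY^\top=WW^\top+zz^\top$ and $Wy=h+o_P(1)$. Under $\mathbb Q$, independence of $\tilde v$ gives $z^\top Rx_\perp\to0$ and $z^\top Rh\to0$. We may therefore use $R$ in (12). Together with (1), this yields
$$\Delta=-\frac t{c+t}\,T\,Rh-\theta\sigma b\,Rx^\circ+o_P(1).\tag{20}$$
By (6), the Sherman–Morrison formula and Fact D.1,
$$\|Rh\|^2\to\frac{c+t}{\delta^2(\ell^2-c)},\qquad\|Rx^\circ\|^2\to\frac{c\,\ell^2}{(c+t)(\ell+c)^2(\ell^2-c)},\qquad h^\top R^2x^\circ\to0 .$$
Consequently,
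$$\|\Delta\|^2=C_0\Big[\frac t{\delta^2}T^2+\frac{c\ell(1+\ell)}{\ell+c}b^2\Big]+o_P(1).$$
With (11), this proves part 1.

**The part that cannot be predicted.** By (20), the vector $\Delta_0=\Delta+Tr$ is hidden. Hence $\|\Delta_0\|^2=\|\Delta\|^2-MT^2+o_P(1)$. This converges in law to a nonnegative Gaussian quadratic form with mean $\mathcal R_0-MV$. For every $\mathcal D$-measurable $w=O_P(1)$,
$$\|w-\Delta\|^2=\|\Delta_0\|^2+\|w+Tr\|^2+o_P(1).\tag{21}$$

**Lower bound.** Choose the sign of an arbitrary estimator so that $\hat u^\top\tilde u\ge0$, and set $w=\sqrt n(\hat u-\tilde u)$. Then
$$L_n=\tfrac12(1+\hat u^\top u)\,\|w-\Delta\|^2 .$$
Fix $K$. On $\{\|w\|>K'\}$, the loss exceeds $K$ outside an event whose limiting probability vanishes as $K'\to\infty$. We may thus replace $w$ by zero on $\{\|w\|>K'\}$ and assume that $w$ is bounded.

Projecting the second term of (21) onto $r$ gives
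$$L_n\ge\|\Delta_0\|^2+M(T-T')^2+o_P(1),\qquad T'=-w^\top r/\|r\|^2 .$$
Here $T'$ is a function of $\mathcal D$. Let $Z$ be standard normal. By Lemma 3.9 and Anderson's inequality,
$$\liminf_n\mathbb E[L_n\wedge K]\ge\lim_n\mathbb E\big[\|\Delta_0\|^2\wedge\tfrac K2\big]+\mathbb E\big[M(V-G)Z^2\wedge\tfrac K2\big].\tag{22}$$
As $K\to\infty$, the right side tends to $\mathcal R_0-MG=\mathcal R(q)$. This proves part 2.

**Attainment.** Algorithm 1 has $w=-\hat Tr+o_P(1)$, so (21) gives
$$L_n=\|\Delta_0\|^2+M(T-\hat T)^2+o_P(1).$$
Subadditivity of truncation gives the matching upper bound.

Finally, suppose that $\hat y$ is changed by an $o_P(1)$ function of $Y$. Then $r$ changes by $o_P(1)$. So does $S_1$ under $\mathbb Q$, because $\tilde v$ is uniform and independent of the change. Contiguity transfers both statements to $\mathbb P$, which proves part 3. ∎

## B Proof of Theorem 3.4

By Theorem 3.8, the first two claims follow once we show that $\Pi_n$ has overlap $q_*$. We work in the reference model.

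**Free energy.** For $\vartheta>0$, define
$$H_\vartheta(y')=\frac{\vartheta^2\|(N+\vartheta xy^\top)y'\|^2}{2(c_n+\vartheta^2)}-\frac{d-1}{2n}\log\Big(1+\frac{\vartheta^2}{c_n}\Big),\qquad F_n(\vartheta)=\frac1n\log\int e^{nH_\vartheta}\,d\Pi_n .$$
Then $nF_n$ is the log-likelihood ratio against pure noise. Its mean is $\frac n2\mathbb E\|E\|_F^2-I(E;N+E)$, where $E=\vartheta xy^\top$.

Let $E'$ be the corresponding signal with independent Bernoulli labels, normalized by $\sqrt{\pi n}$. Correcting the number of ones at random couples the two signals so that $\mathbb E\|E-E'\|_F^2\to0$. Along $E_s=E+s(E'-E)$, the derivative of the mutual information is
$$n\,\mathbb E\operatorname{tr}\big[(E'-E)^\top(E_s-\mathbb E[E_s\mid N+E_s])\big]=o(n),$$
uniformly in $s\in[0,1]$. Fact D.3 therefore gives $\mathbb EF_n(\vartheta)\to F(\vartheta^2)$.

By permutation symmetry, the law of $F_n$ given $y$ does not depend on $y$. Given $y$, the observed matrix is Gaussian with covariance $O(1/n)$, and the gradient of $F_n$ is bounded by the operator norm of that matrix. The Poincaré inequality gives $F_n(\vartheta)\to F(\vartheta^2)$.

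**Concentration of the overlap.** With probability tending to one, $|\partial^2_\vartheta H_\vartheta|$ is bounded by a constant $K$, uniformly in $y'$ and in $\vartheta$ near $\theta$. Writing $\dot H$ for the derivative at $\theta$, we have
$$\frac1n\log\langle e^{\pm n\varepsilon\dot H}\rangle\le F_n(\theta\pm\varepsilon)-F_n(\theta)+K\varepsilon^2 .$$
Since $F$ is differentiable at $t$, Chernoff's bound gives $\dot H(y')\to\theta q_*q_x(q_*)$.

Put $h'=Yy'$. Direct differentiation shows that
$$\dot H=\frac{\theta c\|h'\|^2}{(c+t)^2}-\frac{\theta c}{c+t}+\frac t{c+t}(y^\top y')(x^\top h')+o_P(1).$$
The first two terms cancel in the limit because $h'$ has the law of $h$. Applying (1) to the third term gives
$$\frac t{(c+t)^2}(y^\top y')(h^\top h')\to q_*q_x(q_*).\tag{23}$$
This also holds in $L^2$, since $\|Y\|$ has bounded moments.

Up to its constant factor, the left side of (23) is the inner product of two conditionally independent copies of $hy^\top$. The conditional covariance of $hy^\top$ therefore vanishes in Hilbert–Schmidt norm.

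Let $e=\mathbf 1/\sqrt n$, and let $w$ be any $Y$-measurable unit vector. It follows that $(e^\top Y^\top h)(w^\top y)$ has vanishing conditional variance. By (6), $e^\top Y^\top h\to\sqrt\pi(c+t)\ne0$ in $L^2$. Hence $\operatorname{Var}(w^\top y\mid Y)\to0$, that is, $\|\mathsf C\|\to0$.

Lemma A.1 now turns (23) into $\hat q\,q_x(\hat q)\to q_*q_x(q_*)$. The map $q\mapsto q\,q_x(q)$ is strictly increasing, so $\hat q\to q_*$.

**Computation.** Let $\hat y_j$ be the AMP iterates of Fact D.4. Since $y-\hat y$ is hidden, $\|\hat y_j-\hat y\|^2\to q_*-q_j$. If $q_*$ is the smallest solution of (5), a number of iterations growing slowly enough with $n$ gives error $o_P(1)$. Part 3 of Theorem 3.8 applies. ∎

## C Proof of Theorem 3.6

Existence and uniqueness of $q_{\rm kn}$ follow from (4).

**Reduction to a rotated prior.** Enlarge $\mathcal V$ to contain $e=\mathbf 1/\sqrt n$. We will obtain the same bound (22) for every deterministic sequence of subspaces, so we may condition on $\mathcal V$.

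Let $O$ be a uniform orthogonal matrix fixing $\mathcal V$ pointwise. Replacing $\tilde X$ by $\tilde XO$ changes none of the matrices that the method sees. Also, $XO$ has the same law and the same left singular vectors as $X$. The risk is therefore unchanged when $y$ is replaced by $O^\top y$.

Let $P_{\mathcal V}$ be the projection onto $\mathcal V$. Under the new prior,
$$y=P_{\mathcal V}y+\rho\eta,$$
where $\eta$ is an independent uniform unit vector in $\mathcal V^\perp$. Exchangeability of the original labels and $\dim\mathcal V=o(n)$ give $P_{\mathcal V}y=\sqrt\pi e+o_P(1)$ and $\rho^2\to1-\pi$. It remains to compute the overlap of this prior in the reference model.

**The posterior mean.** Set
$$\zeta=(c+t)\Big(1+\frac1{t(1-\pi)}\Big),\qquad\zeta_0=\sqrt\pi\,(\zeta-c-t).$$
We claim that $(\zeta-Y^\top Y)y-\zeta_0e$ is hidden.

Consider first its component in $\mathcal V$. By (6), $Y^\top Yy=\|h\|^2y+Y_0^\top h$. The last vector is conditionally isotropic in $y^\perp$, so its projection onto $\mathcal V$ is $o_P(1)$. The component in $\mathcal V$ therefore tends to zero.

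Next let $w\in\mathcal V^\perp$ be a $Y$-measurable unit vector. Given $(Y,P_{\mathcal V}y)$, the density of $\eta$ is proportional to $e^{n\chi\|Yy\|^2/2}$. The tangent field $\mathsf v=w-(w^\top\eta)\eta$ has divergence $-(\dim\mathcal V^\perp-1)\,w^\top\eta$. Put
$$\phi=\chi\rho\,\mathsf v^\top Y^\top Yy+n^{-1}\operatorname{div}\mathsf v .$$
Integration by parts on the sphere gives
$$\mathbb E\phi^2=-n^{-1}\,\mathbb E[\mathsf v^\top\nabla\phi]=O(1/n).$$
By (6), $\eta^\top Y^\top Yy=\rho(c+t)+o_P(1)$. Since $w^\top\eta=w^\top y/\rho$, we obtain
$$\phi=\chi\rho\,w^\top(Y^\top Y-\zeta)y+o_P(1).$$
This proves the claim.

We have $\zeta>g(t)\ge\lim\|Y\|^2$, so $(\zeta-Y^\top Y)^{-1}$ is bounded with probability tending to one. Thus $y-\zeta_0(\zeta-Y^\top Y)^{-1}e$ is hidden. Consequently, $\|\mathsf C\|\to0$ and
$$\hat y=\zeta_0(\zeta-Y^\top Y)^{-1}e+o_P(1).\tag{24}$$

**The overlap.** By (24), $\zeta\hat q-\|Y\hat y\|^2\to\zeta_0\sqrt\pi$. Lemma A.1 gives $\|Y\hat y\|^2=(c+t)^2\hat q/(c+t\hat q)+o_P(1)$. Rearranging,
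$$\frac{\hat q-\pi}{1-\pi}-\frac{t^2\hat q(1-\hat q)}{c+t\hat q}\to0 .$$
The left side equals $(1-\hat q)\{\mathcal I(\hat q)-\pi/(1-\pi)\}$ for $\hat q<1$, and equals $1$ at $\hat q=1$. Its only zero in $[0,1]$ is $q_{\rm kn}$. The overlap is therefore $q_{\rm kn}$, and Theorem 3.8 gives the lower bound.

**Attainment.** Take $\mathcal V=\operatorname{span}(e)$. The queries $A'=0$ and $A'=m'e^\top$, with $m'\neq0$, determine $\tilde X\tilde X^\top$ and $\tilde Xe$. These determine $\tilde X$ up to right multiplication by an orthogonal matrix fixing $e$. The method can thus sample $\tilde XO$ and run Algorithm 1 on it, using (24) in Step 4. By Theorem 3.8, its risk is $\mathcal R(q_{\rm kn})$. ∎

## D Mathematical Tools

**Fact D.1 (Bulk and Outliers).** Let $N$ have $d-O(1)$ rows, $n-O(1)$ columns and independent $\mathcal N(0,1/n)$ entries. Then $\|N\|\to1+\sqrt c$. The spectral distributions of $NN^\top$ and $N^\top N$ tend to Marčenko–Pastur laws $\mu$ and $\underline\mu$. For $s>\sqrt c$ or $s<-\max(1,c)$,
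$$\int\frac{\mu(dw)}{g(s)-w}=\frac1{s+c},\qquad\int\frac{\underline\mu(dw)}{g(s)-w}=\frac1{1+s}.$$
In particular, $\int(\lambda-w)^{-2}\mu(dw)=\ell^2/\{(\ell+c)^2(\ell^2-c)\}$.

Let $E$ be independent of $N$, of bounded rank, with squared singular values tending to $s_i$. Each $s_i>\sqrt c$ produces one eigenvalue of $(N+E)(N+E)^\top$ tending to $g(s_i)$. All other eigenvalues are at most $(1+\sqrt c)^2+o_P(1)$ (Benaych-Georges and Nadakuditi, 2012, Theorem 2.8).

**Fact D.2 (Second-Order Stein; Bellec and Zhang, 2021).** Let $h\sim\mathcal N(0,\tau I)$, and let $f$ be a smooth vector field with $f$ and $\nabla f$ square integrable. Then
$$\mathbb E(h^\top f-\tau\operatorname{div}f)^2\le\tau\,\mathbb E\|f\|^2+\tau^2\,\mathbb E\|\nabla f\|_F^2 .$$

**Fact D.3 (Replica Formula; Miolane, 2017, Theorem 1, Proposition 2 and its proof).** In the reference model, let the entries of $\sqrt n\,y$ be independent copies of $U$. The mean log-likelihood ratio against pure noise, divided by $n$, tends to $F(t)$, the maximum of $\mathcal F$ over the solutions of (5). The maximizer is unique outside a countable set of $t$. Whenever it is unique, $F$ is differentiable at $t$, with $F'(t)=q_*q_x(q_*)/2$.

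**Fact D.4 (State Evolution; Fletcher and Rangan, 2018, Theorems 4.2 and 5.2).** In the reference model under Assumption 3.3, run AMP with posterior-mean denoisers, started from the prior mean. Each iteration costs $O(nd)$. For fixed $j$, both $y^\top\hat y_j$ and $\|\hat y_j\|^2$ tend to $q_j$, where $q_0=\pi$ and $q_{j+1}=1-\mathrm{mmse}(tq_x(q_j))$. This sequence increases to the smallest solution of (5).

**Lemma D.5 (Spherical Integral).** *Suppose that the eigenvalues of $XX^\top$ satisfy $\lambda_1\to\lambda$ and $\limsup\lambda_2\le(1+\sqrt c)^2$, and that their empirical distribution tends to $\mu$. Then*
$$\log\mathcal H(X)=C_n+\frac{n\ell\lambda_1}{2(1+\ell)}-\frac12\sum_{i\ge2}\log(\lambda_1-\lambda_i)+o(1),$$
*where $C_n$ does not depend on $X$.*

*Proof.* Work in the eigenbasis and parametrize each hemisphere by $(p_2,\dots,p_d)$. Up to a constant independent of $X$, the integral equals
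$$e^{n\ell\lambda_1/\{2(1+\ell)\}}\prod_{i\ge2}(\lambda_1-\lambda_i)^{-1/2}\;\mathbb E\big[(1-\Xi)^{-1/2}\mathbf 1_{\Xi<1}\big],\qquad\Xi=\frac{1+\ell}{n\ell}\sum_{i\ge2}\frac{Z_i^2}{\lambda_1-\lambda_i},$$
with independent standard normal $Z_i$. The variable $\Xi$ concentrates exponentially at
$$\frac{c(1+\ell)}{\ell(\ell+c)},$$
which is less than one because $\ell^2>c$.

Two of the summands already bound the density of $\Xi$ by $O(n)$. Hence $\mathbb E[(1-\Xi)^{-3/4}\mathbf 1_{\Xi<1}]=O(n)$. By Hölder's inequality, values of $\Xi$ outside any fixed neighborhood of its limit contribute $o(1)$. The expectation therefore tends to a positive constant depending only on $c$ and $\ell$. ∎
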